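# On the Optimal Sample Size for PAC Approximation of the Best Sigmoidal Network to a Hölder Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function $f:[0,1]^d\to[0,1]$, with known Hölder exponent $0<\alpha\le1$ and known Hölder constant, is observed without noise at iid points from an arbitrary unknown distribution. We seek an estimator whose mean absolute error is, with probability $1-\delta$, at most $\epsilon$ more than that of the best sigmoidal network with one hidden layer of given size and bounded weights. For a fixed architecture, fixed smoothness parameters and small $\epsilon,\delta$, we show that the optimal sample size is of order
$$\frac{\ln(1/\delta)}{\epsilon}+\Big(\ln\frac1\delta\Big)^{\frac{d+\alpha}{d+3\alpha}}\epsilon^{-\frac{2d}{d+3\alpha}} .$$
Unless $d=\alpha=1$, the exponent of $1/\epsilon$ is smaller than both the exponent $d/\alpha$ for learning $f$ itself and the exponent $2$ given by capacity bounds. The optimum is attained by a randomized estimator that fits a somewhat larger network and corrects it with one nearest neighbor. For a fixed architecture, it uses a number of real arithmetic operations that is linear in the sample size.

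## 1 Introduction

Two lines of research give finite sample guarantees for function learning. One bounds the capacity of a class of estimators, such as sigmoidal networks, and minimizes an empirical error over that class. The other exploits the smoothness of the unknown function through local rules, which are much easier to compute. Rao and Protopopescu [17] connected the two in the Probably Approximately Correct (PAC) framework. Their Theorem 4.1 states that, for a smooth target and a large enough sample, a nearest neighbor rule and a regressogram come within $\epsilon$ of the best network. Both are computable in linear time. This leaves two questions: (i) how many samples does the guarantee require, and (ii) can that number be attained in linear time?

Let the target be $\alpha$-Hölder on $[0,1]^d$. The proof in [17] makes the error of the estimator itself smaller than $\epsilon$. At fixed confidence, the optimal sample size for that task has order $\epsilon^{-d/\alpha}$ (Kulkarni and Posner [11], Kohler and Krzyżak [10]). Capacity arguments ignore smoothness and give order $\epsilon^{-2}$ [9, 13]. To our knowledge, the smaller of these two is the best earlier bound.

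We answer both questions for noise-free samples, absolute error, known smoothness with $\alpha\le1$, and a fixed architecture. The optimal exponent of $1/\epsilon$ is
$$\max\Big\{1,\ \frac{2d}{d+3\alpha}\Big\}.$$
Thus, for Lipschitz targets, the sample size falls from $\epsilon^{-2}$ to $\epsilon^{-1}$ in dimensions two and three, and to $\epsilon^{-2d/(d+3)}$ in higher dimensions. Our upper and lower bounds agree in $\epsilon$, in $\delta$ and in the Hölder constant $k\ge1$, with no logarithmic gap. We assume neither a density nor bounded capacity of the target family, and that family need not contain the networks.

The problem is an instance of what Hu and Peale [8] call comparative learning. Their bounds for binary classes leave the dependence on accuracy between $1/\epsilon$ and about $1/\epsilon^2$. The closest ideas come from classification with deterministic labels. Ben-David and Urner [2] showed that memorizing labels can give fast rates, and obtained lower bounds from large sets of points. Bousquet and Zhivotovskiy [4] turned a small advantage on hard instances into a fast rate. In the work of Ben-David, Hanneke, Mansouri and Shaeiri [1], the sample size $K^{1/3}/\epsilon$ appears for two binary functions that disagree on $K$ points. The same cube root occurs at each scale of our problem. Correcting a fitted model with nearest neighbors was studied by Yang et al. [20], whose bounds concern the total error.

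Our contribution has two parts: (a) an analysis of real-valued errors at all scales together, which shows that the gain from the neighbor offsets the fluctuations of a suitable concave empirical loss; and (b) a linear-time method for fitting a network under that loss to the accuracy required.

Section 2 contains definitions and a deviation inequality. Section 3 constructs, analyzes and computes the estimator. Section 4 proves the main theorem on neural networks.

## 2 Preliminaries

Fix $\gamma,W>0$ and $l\ge1$, and let $\sigma(z)=1/(1+e^{-\gamma z})$. The class $\mathcal F_W$ consists of the networks
$$f_w(x)=\sum_{j=1}^l a_j\sigma(b_j^Tx+t_j),\qquad x\in[0,1]^d,$$
with all weights in $[-W,W]$. We call $(d,l,\gamma,W)$ the *architecture*. For $0<\alpha\le1$ and $k\ge1$, let $\mathcal F(\alpha,k)$ be the family of functions $f:[0,1]^d\to[0,1]$ with $|f(x)-f(y)|\le k|x-y|_\infty^\alpha$.

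The sample consists of pairs $(X_i,f(X_i))$, where $f\in\mathcal F(\alpha,k)$ and the $X_i$ are iid with law $P$. Write $Pg=\int g\,dP$ and $P_ng=\frac1n\sum_{i\le n}g(X_i)$, and put
$$\Delta_g=|g-f|,\qquad I(g)=P\Delta_g .$$
Let $f_w^*$ minimize $I$ over $\mathcal F_W$. Define $n^*(\epsilon,\delta)$ as the least sample size at which some estimator $g$, possibly randomized, satisfies
$$\Pr[I(g)-I(f_w^*)>\epsilon]<\delta\tag{2.1}$$
for all $P$ and all $f\in\mathcal F(\alpha,k)$. This is the criterion of [17]. Our bounds are expressed through
$$D=\frac d\alpha,\qquad\beta=\max\{D,3\},\qquad N(\epsilon,v)=\min\Big\{\frac v{\epsilon^2},\ \Big(\frac{k^{2D}v^{\beta+1}}{\epsilon^{2\beta}}\Big)^{\frac1{\beta+3}}\Big\}.$$

Let $\mathcal Q_m$ be the partition of $[0,1]^d$ into dyadic cubes of side $2^{-m}$, and let $|Q|$ denote volume. The letters $c,C$ denote positive constants that may change from line to line. They are absolute until Section 3.3. Function classes are assumed to satisfy the usual measurability conditions.

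The *pseudo-dimension* of a class $\mathcal H$ is the VC dimension of the sets $\{(x,y):h(x)>y\}$, $h\in\mathcal H$. Networks with $L$ hidden units and unrestricted weights have pseudo-dimension $O(L^4d^2)$ [9].

We use the following standard inequality. Let $v\ge1$, and let $\mathcal G$ have pseudo-dimension at most $10v$. Suppose that $0\le g\le G\le1$ and $Pg^2\le s^2$ for all $g\in\mathcal G$. Then, with probability at least $1-e^{-y}$,
$$\sup_{g\in\mathcal G}|Pg-P_ng|\le C\Big(s\sqrt{\frac\Gamma n}+\frac\Gamma n\Big),\qquad\Gamma=v\ln\Big(e+\frac{PG^2}{s^2}\Big)+y.\tag{2.2}$$
It combines the entropy bound [19, Theorem 2.6.7], the maximal inequality [7, Corollary 5.1] and Talagrand's inequality in the form of [3]. We need a consequence of the "offset" type studied in [14].

**Lemma 2.1** *Let $v\ge1$, $y>0$, and let $\mathcal G$ have pseudo-dimension at most $10v$, with $0\le g\le G\le1$ for all $g\in\mathcal G$. With probability at least $1-e^{-y}$, every $g\in\mathcal G$ satisfies*
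$$Pg-\tfrac12Pg^2\le P_ng+Cr,\qquad r=\frac1n\Big[v\ln\Big(e+\frac{nPG^2}v\Big)+y\Big].$$

**Proof:** For $i\ge0$, apply (2.2) to $\{g:Pg^2\le2^ir\}$ with $y+i+1$ in place of $y$. The failure probabilities sum to less than $e^{-y}$. Since $r\ge v/n$, we have $\Gamma/n\le(i+2)r$. Given $g$, take the least $i$ with $Pg^2\le2^ir$. Then
$$Pg-P_ng\le Cr\big(2^{i/2}\sqrt{i+2}+i+2\big),$$
while $\frac12Pg^2\ge2^{i-2}r$ if $i\ge1$. The difference is at most a constant times $r$, uniformly in $i$. □

## 3 Function Estimation: Finite Sample Bounds

Take a sample of size $2n$. The first half is used to fit a function $h$ under the loss $P_n\psi_\lambda(\Delta_h)$, where
$$\psi_\lambda(y)=\int_0^ye^{-\lambda t}\,dt=\frac{1-e^{-\lambda y}}\lambda,\qquad\lambda>0.$$
For $y\ge0$ we have
$$y-\frac{\lambda y^2}2\le\psi_\lambda(y)\le\frac{\ln(1+\lambda y)}\lambda,\qquad\text{and}\qquad\psi_\lambda(y)\le y-\frac{\lambda y^2}3\ \text{ if }\lambda y\le1.\tag{3.1}$$

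The second half is used to correct $h$. Given $x$, let $X'$ be a nearest point of that half in the sup norm, at distance $\rho$. Define $Th(x)$ as the point closest to $h(x)$ in
$$[0,1]\cap[f(X')-k\rho^\alpha,\ f(X')+k\rho^\alpha].$$
This interval contains $f(x)$, so
$$\Delta_{Th}(x)\le\min\{\Delta_h(x),\ 1,\ 2k\rho^\alpha\}.\tag{3.2}$$
In particular, $Th$ retains the usual error bound of the nearest neighbor rule, up to a factor $2$.

### 3.1 Nearest Neighbor Correction

For $0<t\le1$, let $m(t)$ be the least integer $m$ with $2k2^{-\alpha m}\le t$. Note that $m(t)\ge1$. Let $Q(x,t)$ be the cube of $\mathcal Q_{m(t)}$ containing $x$, and put
$$\nu(x,t)=\frac n4P(Q(x,t)),\qquad J(h)=\int\!\!\int_0^{\min\{1,\Delta_h(x)\}}e^{-2\nu(x,t)}\,dt\,dP(x).$$
The first lemma uses the exponential moment method for the missing mass; compare [16].

**Lemma 3.1** *For fixed $h$ and $u>0$, with probability at least $1-e^{-u}$ we have $I(Th)\le J(h)+2u/n$.*

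**Proof:** Call a cube *empty* if it contains no point of the second half. Fix $t$. For $Q\in\mathcal Q_{m(t)}$ let $p_Q=P(Q\cap\{\Delta_h>t\})$, and put
$$Z_t=\sum_Qp_Q1\{Q\text{ empty}\},\qquad z_t=\sum_Qp_Qe^{-nP(Q)/2}.$$
By (3.2), $\Delta_{Th}(x)>t$ implies that $\Delta_h(x)>t$ and that $Q(x,t)$ is empty. Hence $I(Th)\le\int_0^1Z_t\,dt$. Also $J(h)=\int_0^1z_t\,dt$.

Any given disjoint cubes are all empty with probability $(1-\sum P(Q))^n\le\prod e^{-nP(Q)}$. Expanding $e^{nZ_t/2}$ as a product over cubes therefore gives
$$Ee^{nZ_t/2}\le\prod_Q\Big[1+(e^{np_Q/2}-1)e^{-nP(Q)}\Big]\le e^{nz_t/2}.$$
The last step uses $e^s-1\le se^s$ and $p_Q\le P(Q)$. By Jensen's inequality in $t$, we get $E\exp\big(\frac n2\int_0^1(Z_t-z_t)\,dt\big)\le1$. Markov's inequality finishes the proof. □

We next bound the scales at which a neighbor is unlikely to be available. For $a>0$, and with $\sup\emptyset=0$, define
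$$\tau_a(x)=\sup\{t\in(0,1]:\nu(x,t)\le at\},\qquad\Theta(a)=\min\Big\{1,\Big(\frac{\Lambda a}n\Big)^{\frac2{\beta-1}}\Big\},$$
where $\Lambda=4(4k)^D$. Since $\beta\ge3$, we have $\Theta(ba)\le b\,\Theta(a)$ for $b\ge1$.

**Lemma 3.2** *For every $P$ and $a>0$, we have $P\tau_a^2\le\Theta(a)$.*

**Proof:** Put $s(Q)=\min\{1,4k|Q|^{1/D}\}$. The minimality of $m(t)$ gives $t\le s(Q(x,t))$. Call a cube *light* if it equals $Q(x,t)$ for some pair with $\nu(x,t)\le at$. A light cube satisfies $P(Q)\le4as(Q)/n$.

The maximal light cubes are disjoint. On each such cube $Q$ we have $\tau_a\le s(Q)$, and outside them $\tau_a=0$. Summing over these cubes, and using $s(Q)^\beta\le s(Q)^D$, we obtain
$$P\tau_a^{\beta-1}\le\frac{4a}n\sum_Qs(Q)^\beta\le\frac{4a}n(4k)^D\sum_Q|Q|\le\frac{\Lambda a}n.$$
Now use Jensen's inequality and $\tau_a\le1$. □

### 3.2 Empirical Minimization with a Concave Loss

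The next lemma is the main step. It splits the error according to the ratio $\nu(x,t)/t$. The resulting series converges geometrically, even in the boundary case $d=3\alpha$.

**Lemma 3.3** *Let $v\ge1$ and $\lambda>0$, and let $\mathcal H$ have pseudo-dimension at most $v$. With probability at least $1-2e^{-v}$, every $h\in\mathcal H$ satisfies*
$$J(h)\le P_n\psi_\lambda(\Delta_h)+C\Big(\lambda\Theta(\lambda)+\frac v{\lambda n}\Big).$$

**Proof:** Put $a_0=\lambda$ and $a_j=2^{j-1}\lambda$ for $j\ge1$. For each $x$, partition $(0,1]$ into
$$A_0(x)=\{t:\nu(x,t)\le\lambda t\},\qquad A_j(x)=\{t:a_jt<\nu(x,t)\le2a_jt\},\quad j\ge1.$$
Define
$$g_{j,h}(x)=\int_{A_j(x)\cap(0,\Delta_h(x))}e^{-a_jt}\,dt.$$
Since $a_j\ge\lambda$, we have $\sum_jg_{j,h}\le\psi_\lambda(\Delta_h)$.

Consider any measurable $A\subset[0,1]$ and $a>0$. Let $y(t)=\int_{A\cap[0,t]}e^{-as}ds$ and $g=y(1)$. Then $e^{-at}\le1-ay(t)$, so
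$$\int_Ae^{-2at}\,dt\le\int_0^1(1-ay)y'\,dt=g-\frac a2g^2.$$
On $A_j(x)$ with $j\ge1$ we have $e^{-2\nu}\le e^{-2a_jt}$. On $A_0(x)$ we have $e^{-2\nu}\le1\le e^{-2\lambda t}+2\lambda t$ and $t\le\tau_\lambda(x)$. Consequently
$$J(h)\le\lambda P\tau_\lambda^2+\sum_{j\ge0}\Big(Pg_{j,h}-\frac{a_j}2Pg_{j,h}^2\Big).\tag{3.3}$$

We apply Lemma 2.1 to $\mathcal G_j=\{a_jg_{j,h}:h\in\mathcal H\}$. At each $x$, the value $a_jg_{j,h}(x)$ is a continuous nondecreasing function of $\Delta_h(x)$. Thus $a_jg_{j,h}(x)>y$ is equivalent to
$$h(x)>f(x)+\theta(x,y)\quad\text{or}\quad h(x)<f(x)-\theta(x,y),$$
for a threshold $\theta(x,y)\in[-\infty,\infty]$ that does not depend on $h$. Each alternative defines a class of sets of VC dimension at most $v$. By Sauer's lemma, $\mathcal G_j$ has pseudo-dimension at most $10v$.

The function $G_j=\min\{1,a_j\tau_{2^j\lambda}\}$ bounds every member of $\mathcal G_j$. With $z=n\lambda^2\Theta(\lambda)/v$, Lemma 3.2 gives $nPG_j^2/v\le8^jz$. Take $y=v+j$ in Lemma 2.1 and divide by $a_j$. With probability at least $1-2e^{-v}$, for all $j$ and $h$,
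$$Pg_{j,h}-\frac{a_j}2Pg_{j,h}^2\le P_ng_{j,h}+\frac{Cv}{2^j\lambda n}(1+j+z).$$
The last terms sum to at most $Cv(1+z)/(\lambda n)$. Substitute into (3.3) and use $P\tau_\lambda^2\le\Theta(\lambda)$. □

**Theorem 3.1** *There are absolute constants $C_0,C\ge1$ with the following property. Let $\mathcal H$ have pseudo-dimension at most $V$, let $0<\epsilon,\delta<1$, and put $u=\ln(6/\delta)$ and $v=V+u$. Suppose that*
$$n\ge C\Big(\frac u\epsilon+N(\epsilon,v)\Big),\qquad\lambda=\frac{C_0v}{n\epsilon}.$$
*Let $\hat h$ minimize $P_n\psi_\lambda(\Delta_h)$ over $\mathcal H$ to within $\epsilon/4$. Then, for every $P$ and every $f\in\mathcal F(\alpha,k)$,*
$$\Pr\Big[I(T\hat h)>\inf_{h\in\mathcal H}I(h)+\epsilon\Big]<\delta.$$

**Proof:** We may assume the infimum is finite. Fix $h^*$ within $\epsilon/4$ of it. As in Catoni's method [6], (3.1) gives
$$Pe^{\lambda\psi_\lambda(\Delta_{h^*})}\le1+\lambda I(h^*)\le e^{\lambda I(h^*)}.$$
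By independence and Markov's inequality, with probability at least $1-e^{-v}$,
$$P_n\psi_\lambda(\Delta_{h^*})\le I(h^*)+\frac v{\lambda n}.\tag{3.4}$$
Apply Lemma 3.1 conditionally on the first half of the sample, and combine it with Lemma 3.3 and (3.4). Outside an event of probability at most $4e^{-u}<\delta$,
$$I(T\hat h)\le\inf_{\mathcal H}I+\frac\epsilon2+C'\Big(\lambda\Theta(\lambda)+\frac v{\lambda n}\Big)+\frac{2u}n,$$
with $C'$ absolute.

Put $\epsilon'=\epsilon/C_0=v/(\lambda n)$. By the definition of $\Theta$, the inequality $\lambda\Theta(\lambda)\le\epsilon'$ holds if $n\ge v/\epsilon'^2$, or if $n^{\beta+3}\ge\Lambda^2v^{\beta+1}\epsilon'^{-2\beta}$. Therefore, for any $C_0\ge1$,
$$n\ge16C_0^2N(\epsilon,v)\quad\Longrightarrow\quad\lambda\Theta(\lambda)+\frac v{\lambda n}\le\frac{2\epsilon}{C_0}.\tag{3.5}$$
It suffices to take $C_0\ge8C'$ and $C=16C_0^2$. □

### 3.3 Computing the Estimator

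For networks, the minimization in Theorem 3.1 is not convex. We solve a relaxed problem that yields the same sample size up to a constant. Real arithmetic, comparisons, the floor function, elementary functions and uniform random numbers have unit cost. From here on, constants, including those in $O(\cdot)$, depend only on the architecture.

**Theorem 3.2** *There are constants $L$, $n_0$, $C_1\ge1$ and $\lambda_0\in(0,1]$, and a randomized algorithm, with the following property. Given any $n\ge n_0$ sample pairs, $0<\lambda\le\lambda_0$ and $1\le v\le n$, the algorithm performs $O(n)$ operations and returns a network $\hat h$ with $L$ hidden units. With probability at least $1-e^{-v}$,*
$$P_n\psi_{C_1\lambda}(\Delta_{\hat h})\le\min_{h\in\mathcal F_W}P_n\psi_\lambda(\Delta_h)+\frac{Cv}{\lambda n}.$$

**Proof:** Put $p=1+\binom{3d-1}d$, $\kappa=n^{-1/(4p)}$ and $\omega=l(d+1)$.

*Step 1: linear families.* Divide $[-W,W]^{d+1}$ into $G^{d+1}$ equal cubes, where $G=\lceil\kappa^{-1/(2\omega)}\rceil$. On each cube, interpolate the map $(b,t)\mapsto\sigma(b^Tx+t)$ on a tensor grid with $R=8p\omega$ equally spaced nodes per coordinate. The error is $O(G^{-R})=O(1/n)$, uniformly in $x$. The Lagrange coefficients are bounded and do not depend on $x$.

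Each hidden unit is thereby replaced by a combination of the $R^{d+1}$ units at the nodes of its cube. Let $L=lR^{d+1}$. Every member of $\mathcal F_W$ is then uniformly within $O(1/n)$ of a member of one of $G^\omega=O(\kappa^{-1/2})$ families of the form
$$h_a=\sum_{j=1}^La_j\sigma_j,\qquad a\in[-B,B]^L.\tag{3.6}$$
Here $B$ is a constant, and the units $\sigma_j$ are fixed within a family. All these families lie in the class $\mathcal N$ of $L$-unit networks with hidden weights in $[-W,W]$ and output weights in $[-B,B]$.

*Step 2: local polynomials.* Take the finest partition $\mathcal Q_m$ with at most $\sqrt n$ cells. On each cell, replace $h\in\mathcal N$ by its Taylor polynomial of degree $2d-1$ at the center. The result $\bar h$ is linear in $h$. The cells have side less than $2n^{-1/(2d)}$, so $\|h-\bar h\|_\infty=O(1/n)$. Put
$$r_i(h)=\bar h(X_i)-f(X_i),\qquad A(h)=\frac1n\sum_i|r_i(h)|,\qquad q(h)=\frac1n\sum_ir_i(h)^2.$$
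Then $A(h)$ and $q(h)$ differ from $P_n\Delta_h$ and $P_n\Delta_h^2$ by $O(1/n)$. Let the constant $B_1\ge1$ bound $|r_i(h)|$ and $\Delta_h$ for all $h\in\mathcal N$.

*Step 3: compression of the sample.* We use sampling stratified by direction, an idea from the approximation of zonoids; see Matoušek [15] and Li, Lin and Woodruff [12].

For a cell $Q$ containing $n_Q\ge1$ points, let $E_Q\subset\mathbb R^{n_Q}$ be spanned by the values at these points of $f$ and of the monomials of degree at most $2d-1$. Its dimension is at most $p$. In $O(n_Q)$ operations, store the inner products of these vectors and compute an orthonormal basis.

Let $z_i\in\mathbb R^p$ be the rows of the basis matrix, padded with zeros. They are nonzero, because $E_Q$ contains the constant vectors, and $\sum_{X_i\in Q}|z_i|\le\sqrt{pn_Q}$. Every $r\in E=\bigoplus_QE_Q$ can be written as
$$r_i=\langle\theta_Q,z_i\rangle\quad(X_i\in Q),\qquad\sum_Q|\theta_Q|^2=|r|^2,$$
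with Euclidean norms. In particular, this applies to $r(h)$.

Within each cell, group the indices by the position of $z_i/|z_i|$ in a grid of mesh $\kappa$. There are $O(\sqrt n\,\kappa^{-p})=O(n^{3/4})$ groups, and they can be formed in $O(n)$ operations. For a nonempty group $U$ in the cell $Q$, put
$$w_U=\sum_{i\in U}|z_i|,\qquad s_U=\lceil\kappa\sqrt{n_Q}\,w_U\rceil.$$
Draw $s_U$ indices from $U$ independently, with probabilities $|z_i|/w_U$. Each draw of $i$ adds $w_U/(s_U|z_i|)$ to a weight $\mu_i$, initially zero. There are $O(n^{3/4})+\kappa\sqrt p\,n=O(\kappa n)$ draws at most, each costing $O(\log n)$ by binary search.

Fix $r\in E$. The sum $\sum\mu_i|r_i|$ has mean $\sum|r_i|$. The contribution of one draw from $U$ lies in an interval of length $(w_U/s_U)\kappa\sqrt p\,|\theta_Q|$. The squares of these lengths sum to at most
$$\sum_Q\sum_{U\text{ in }Q}\frac{w_U\,\kappa p\,|\theta_Q|^2}{\sqrt{n_Q}}\le p^{3/2}\kappa|r|^2.$$
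Hoeffding's inequality gives
$$\Pr\Big[\Big|\sum\mu_i|r_i|-\sum|r_i|\Big|>\sqrt v\,|r|\Big]\le2\exp\Big(-\frac{2v}{p^{3/2}\kappa}\Big).$$

Apply this to the vector of ones, and to $r(h)$ for $h$ in a uniform $1/n$-net of $\mathcal N$ of size $n^{O(1)}$. For $n\ge n_0$, the total failure probability is at most $e^{-v}$. Outside this event, $\sum\mu_i\le2n$, so the bound extends from the net to all of $\mathcal N$. Writing $A_\mu(h)=\frac1n\sum\mu_i|r_i(h)|$, we obtain
$$|A_\mu(h)-A(h)|\le\sqrt{\frac{v\,q(h)}n}+O\Big(\frac1n\Big)\le\frac\lambda2q(h)+O\Big(\frac v{\lambda n}\Big),\qquad h\in\mathcal N.\tag{3.7}$$
If $\sum\mu_i>2n$, the algorithm stops and returns the zero network.

*Step 4: convex problems.* For a family (3.6), the stored inner products give the quadratic polynomial $a\mapsto q(h_a)$ in $O(\sqrt n)$ operations. Factor its Gram matrix to write $q(h_a)=\sum_{j=1}^{L+1}\phi_j(a)^2$, with $\phi_j$ affine. Consider the $O(\log n)$ affine functions
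$$\ell_{j,s}(a)=2s\phi_j(a)-s^2,\qquad s\in\{0\}\cup\{\pm2^{-i}B_1:0\le i\le\lceil\log_2n\rceil\}.$$
With $K=2(L+1)$, they satisfy
$$\frac{q(h_a)}K-\frac{B_1^2}{n^2}\le\max_{j,s}\ell_{j,s}(a)\le q(h_a).\tag{3.8}$$
The upper bound follows from $\ell_{j,s}=\phi_j^2-(\phi_j-s)^2$. For the lower bound, choose $j$ maximizing $|\phi_j(a)|$. Take $s=0$ if this maximum is below $B_1/n$, and otherwise take $s$ between $\phi_j(a)/2$ and $\phi_j(a)$.

For each family and each $(j,s)$, minimize
$$A_\mu(h_a)-K\lambda\,\ell_{j,s}(a)$$
over $[-B,B]^L$ to within $1/n$. Return the network $\hat h$ with the least value found. Each objective is convex and bounded by a constant on a fixed box. The ellipsoid method therefore needs $O(\log n)$ evaluations of a value and a subgradient [5, Theorem 2.4], each costing $O(\kappa n)$. The cost of this step is
$$O\big(\kappa^{-1/2}(\sqrt n+\kappa n\log^2n)\big)=O(n).$$

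*Step 5: accuracy.* Let $h\in\mathcal F_W$, and let $h'$ be its approximation from Step 1. By (3.8),
$$A_\mu(\hat h)-K\lambda q(\hat h)\le A_\mu(h')-\lambda q(h')+O(1/n).$$
Using (3.7) on both sides, and then Steps 1 and 2, we get
$$P_n\big(\Delta_{\hat h}-(K+1)\lambda\Delta_{\hat h}^2\big)\le P_n\Big(\Delta_h-\frac\lambda2\Delta_h^2\Big)+O\Big(\frac v{\lambda n}\Big).$$
The theorem follows from (3.1) with $C_1=3(K+1)$ and $\lambda_0=1/(C_1B_1)$. □

## 4 Optimal Approximation to Neural Networks

We can now determine the sample size for (2.1).

**Theorem 4.1** *There are $c,C,\epsilon_0>0$, depending only on the architecture, with the following property. Let $0<\alpha\le1$, $k\ge1$, $0<\epsilon\le\epsilon_0$ and $0<\delta\le1/256$, and put $u=\ln(1/\delta)$. Then*
$$c\Big(\frac u\epsilon+N(\epsilon,u)\Big)\le n^*(\epsilon,\delta)\le C\Big(\frac u\epsilon+N(\epsilon,u)\Big).$$
*The upper bound is attained by $T\hat h$, with $\hat h$ from Theorem 3.2. Given $\alpha$ and $k$, this estimator can be constructed, and evaluated at any point, in a number of operations linear in the sample size.*

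**Proof:** *Upper bound.* Let $V$ be the pseudo-dimension of the networks with $L$ hidden units. Put $v=V+\ln(6/\delta)$ and $\lambda=C_0v/(n\epsilon)$, with $C_0\ge1$ to be chosen. Take
$$n\ge\max\Big\{n_0,\ \frac{C_0v}{\lambda_0\epsilon},\ 16C_0^2N(\epsilon,v)\Big\}.$$
Then $\lambda\le\lambda_0$ and $v\le n$. Apply in turn Lemma 3.1, Lemma 3.3 with parameter $C_1\lambda$, Theorem 3.2, and (3.4) with $h^*=f_w^*$. Outside an event of probability at most $5e^{-v}<\delta$,
$$I(T\hat h)\le I(f_w^*)+C'\Big(\lambda\Theta(\lambda)+\frac v{\lambda n}\Big),$$
where $C'$ does not depend on $C_0$. By (3.5), the last term is at most $\epsilon$ once $C_0\ge2C'$.

Since $v\le Cu$, we have $N(\epsilon,v)\le CN(\epsilon,u)$. This gives the stated sample size. Evaluating $T\hat h(x)$ requires one network evaluation and one scan of the second half of the sample.

*Lower bound.* Suppose that an estimator $g$ satisfies (2.1) with $n$ samples. Put
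$$a=\min\{W,1\},\qquad t_0=a(\sigma(W)-\tfrac12),\qquad\epsilon_0=t_0/8.$$
For $0<t\le t_0$, choose $b\in(0,W]$ with $a(\sigma(b)-\frac12)=t$. The networks
$$h_0(x)=a/2,\qquad h_1(x)=a\sigma(bx_1)$$
belong to $\mathcal F_W$ and agree at the origin. By concavity of $\sigma$ on $[0,\infty)$, we have $t/2\le h_1-h_0\le t$ when $x_1\ge1/2$.

Let $z_1,\dots,z_M$ be a grid of spacing $(t/k)^{1/\alpha}\le1/2$ in $[\frac12,1]\times[0,1]^{d-1}$, with $z_1=(1,0,\dots,0)$ and $M\ge\frac12(k/t)^D$. Any assignment of values in $[a/2,a/2+t]$ to these points and the origin satisfies the Hölder condition. By McShane's extension and truncation to $[0,1]$, it extends to a member of $\mathcal F(\alpha,k)$.

First take $t=t_0$. Put mass $\pi=4\epsilon/t_0\le1/2$ at $z_1$ and the rest at the origin. Let $f$ agree on these two points with either $h_0$ or $h_1$, so that $I(f_w^*)=0$. The sample misses $z_1$ with probability at least $e^{-2\pi n}$, and it is then the same for both targets. For one of them, $I(g)\ge\pi t_0/2=2\epsilon$ with probability at least $\frac12e^{-2\pi n}$. Hence
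$$n\ge\frac{t_0u}{16\epsilon}.\tag{4.1}$$

Next, we claim that for every $0<t\le t_0$,
$$n\ge\frac{ut}{2048\,\epsilon\eta},\qquad\text{where }\eta=\max\Big\{\frac{32\epsilon}t,\ \Big(\frac{128u}M\Big)^{1/3}\Big\}.\tag{4.2}$$
For $\eta>1/4$ this follows from (4.1). Suppose that $\eta\le1/4$ and that (4.2) fails. With $\pi=32\epsilon/(\eta t)\le1$, we then have
$$64n\pi\eta^2\le u,\qquad32n\pi\le\eta M,\qquad\eta^2M\ge128.\tag{4.3}$$

Give mass $\pi/M$ to each $z_i$ and the rest to the origin. Choose $S\in\{0,1\}$ uniformly. Given $S$, choose independent bits $\xi_i$, each equal to $S$ with probability $\frac12+\eta$. Set $f(0)=a/2$ and $f(z_i)=h_{\xi_i}(z_i)$.

Let $t_i=h_1(z_i)-a/2\in[t/2,t]$, and let $g_i$ be the projection of $(g(z_i)-a/2)/t_i$ onto $[0,1]$. Put $\zeta_i=1$ if $\xi_i=S$, and $\zeta_i=-1$ otherwise. Since $|g_i-\xi_i|-|S-\xi_i|=|g_i-S|\zeta_i$,
$$I(g)-I(f_w^*)\ge I(g)-I(h_S)\ge\frac\pi M\sum_{i=1}^Mt_i|g_i-S|\zeta_i.\tag{4.4}$$

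Let $m$ be the number of distinct $z_i$ in the sample. With probability at least $1/2$, we have $m\le2n\pi\le\eta M/16$. Condition on such sample points. The laws of the labels under $S=0$ and $S=1$ then have Kullback–Leibler divergence $\mathrm{KL}\le16\eta^2m\le u/2$. By the Bretagnolle–Huber inequality [18, Lemma 2.6], every test of $S$ errs with average probability at least $\frac14e^{-\mathrm{KL}}\ge\frac14\sqrt\delta$.

Apply this to the test that returns $1$ when the mean of $g_i$ over the unobserved points is at least $1/2$. When this test errs,
$$\sum_{i\text{ unobserved}}|g_i-S|\ge\frac{M-m}2\ge\frac M4.$$
Condition further on $S$, the observed labels and the randomness of the estimator, and suppose the test errs. The unobserved $\zeta_i$ remain independent with mean $2\eta$. Their part of the sum in (4.4) has mean at least $\eta tM/4$ and variance at most $Mt^2$. By Chebyshev's inequality and (4.3), it is at least $\eta tM/8$ with probability at least $1/2$. The observed points contribute at least $-mt\ge-\eta tM/16$.

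Thus (4.4) is at least $\pi\eta t/16=2\epsilon$ with probability at least $\sqrt\delta/16\ge\delta$. The same then holds for some fixed $f$, contradicting (2.1). This proves (4.2).

Finally, put $t=t_0s$ in (4.2) and use $M\ge\frac12(k/s)^D$. For all $0<s\le1$,
$$n\ge c\min\Big\{\frac{us^2}{\epsilon^2},\ \frac{u^{2/3}s\,(k/s)^{D/3}}\epsilon\Big\}.$$
If $D\le3$, take $s=1$. If $D>3$, take $s=\min\{1,(k^D\epsilon^3/u)^{1/(D+3)}\}$. In both cases the minimum is at least $N(\epsilon,u)$. Together with (4.1), this proves the lower bound. □

For fixed $\alpha$ and $k$, Theorem 4.1 reduces to the formula in the abstract. That formula also holds for a fixed $k\in(0,1)$. The upper bound follows by inclusion in $\mathcal F(\alpha,1)$. For the lower bound, multiply the targets and the networks $h_0,h_1$ of the case $k=1$ by $k$.

## 5 Conclusions

For noise-free Hölder targets under absolute error, we have determined the sample size needed to match the best network of a fixed architecture. The main consequences are these:

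- when $d>\alpha$, this task needs polynomially fewer samples than learning the target, and polynomially fewer than capacity bounds provide;
- when $d\le3\alpha$, the sample size has order $\ln(1/\delta)/\epsilon$, even though the target need not be a network; and
- the optimal sample size is compatible with linear computing time.

The constants in the linear-time algorithm are large, and we do not claim that their dependence on the architecture is optimal. Theorem 3.1 has absolute constants and gives a sample size polynomial in $d$ and $l$, but comes with no efficient algorithm. The sup-norm criterion also considered in [17] is not treated here. Smoothness of order greater than one, and adaptation to unknown $\alpha$ and $k$, are left for further work.
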